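\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}

\title{The Confounding Radius of Discrete Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A discrete determinantal point process (DPP) is Markov to the bidirected graph given by the non-zero entries of its kernel. Bidirected edges are usually read as hidden common causes, and for a weakly dependent Gaussian vector one latent variable per edge always suffices. We study how far independent latent variables must reach in order to generate a DPP on $n$ items exactly. Suppose that the degrees are bounded and that the entries on the edges are bounded away from zero. We prove that a bounded reach then forces the graph to have treewidth at most $n^{1/2+o(1)}$, however weak the dependence is. Planar graphs show that the exponent is optimal. In the other direction, a reach of $O(\log^3 n)$ suffices on every graph when the spectrum of the kernel is bounded away from $0$ and $1$. Under both assumptions, the optimal reach is of order $\log n$ on expanders and on grids of dimension at least three.
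\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) describe random sets whose elements repel each other. They appear in physics, combinatorics and random matrix theory \citep{lyo03}, and they are a standard tool for selecting diverse subsets in machine learning \citep{kul12}. A DPP on a set $V$ of $n$ items is a random vector $X\in\{0,1\}^V$ such that
\[
\PP(X_v=1\text{ for all }v\in A)=\det(K_A),\qquad A\subseteq V,
\]
where the kernel $K$ is real and symmetric, with $0\preceq K\preceq I$.

\citet{sad19} showed that $X$ is Markov to the bidirected graph $G$ whose edges are the non-zero off-diagonal entries of $K$. They stressed that $K$ behaves like a Gaussian covariance matrix, and they closed by suggesting DPP graphical models with latent variables. The basic question in that direction is whether the edges of $G$ can be given their usual reading as hidden common causes. For a Gaussian vector with a diagonally dominant covariance matrix, this is possible on every graph, with one latent variable per edge.

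Our goal is to study this question for DPPs on general graphs. We define the \emph{confounding radius} $r(K)$ as the least $r$ for which $X$ can be generated from independent latent variables, each influencing only a ball of radius $r$ in $G$. The state spaces and the mechanisms are arbitrary, and no symmetry is assumed. Our contributions are as follows.
\begin{enumerate}
\item We prove a separator theorem (Theorem~\ref{thm:lower}). Let $G$ have bounded degree, and let the entries of $K$ on the edges be bounded away from zero. If $r(K)$ is bounded, then $G$ has treewidth at most $n^{1/2+o(1)}$. Thus local hidden causes force $G$ to satisfy the planar separator theorem of \citet{lip79}, up to a factor $n^{o(1)}$. The exponent $1/2$ is optimal (Proposition~\ref{prop:planar}).
\item We show that $r(K)=O(\log^3 n)$ on every graph, provided that the spectrum of $K$ is bounded away from $0$ and $1$ (Theorem~\ref{thm:upper}). The representation is exact, and the bound on the radius holds surely.
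\item Under both sets of assumptions, we determine the order of the radius on a wide class of graphs (Corollary~\ref{cor:sharp}). It is $\Theta(\log n)$ on all doubling graphs of treewidth at least $n^{1/2+\varepsilon}$, which include the grids of dimension at least three. It is also $\Theta(\log n)$ on expanders, and hence on almost all regular graphs of a fixed degree at least three.
\end{enumerate}
For example, let $K=\frac12I+tA$, where $A$ is the adjacency matrix of a random cubic graph and $t>0$ is fixed but as small as we like. Any two disjoint sets of nodes with no edge between them are independent. Nevertheless, every causal explanation of $X$ needs a variable whose influence extends over a constant fraction of the diameter. The Gaussian vector with covariance $K$ needs only radius one. The difference comes from the factor $-1$ that each cycle contributes to a determinant.

Latent variable models are known to be smaller than the corresponding bidirected models in general \citep{ric02,eva16}; for the Gaussian case see \citet{drt10} and \citet{fox15}. For stationary DPPs on $\mathbb Z$ with banded kernels, \citet{lyo03b} asked for a representation as a block factor, and \citet{bro05} found one for tridiagonal kernels. Finitely dependent processes that are not block factors were constructed by \citet{bur93} and \citet{hol16}. The closest precedent for our obstruction is due to \citet{mor26}. They show that local qubit protocols cannot reproduce the sign acquired by fermions around a loop when the wiring of the network is hidden from the parties. In our setting there is a single distribution, and every mechanism may depend on the whole graph. For upper bounds, \citet{fen18} give distributed samplers that use $O(\log^3n)$ rounds under strong spatial mixing and are exact conditionally on not failing. A latent representation allows no failure, so we need a way to remove the error completely.

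\section{Preliminaries}
We fix the notation, define latent representations, and state the two results from graph theory on which the proofs rely.

\subsection{Determinantal point processes}
Expanding the product shows that, for real vectors $\alpha$ and $\beta$,
\begin{equation}\label{eq:mom}
\E\prod_{v\in A}(\alpha_v+\beta_vX_v)=\det\big(\diag(\alpha)+\diag(\beta)K\big)_A .
\end{equation}
We say that $K$ has \emph{edge strength at least $t$} if $|K_{uv}|\ge t>0$ on every edge of $G$. Since $\|K-\frac12I\|\le\frac12$, the off-diagonal entries of $K$ have modulus at most $\frac12$. We therefore always take $t\le\frac12$.

Distances are measured in $G$. We write $N_s(A)$ for the set of nodes within distance $s$ of $A$, and $\vol(s)=\max_v|N_s(v)|$. The number of nodes of a path $P$ is $|P|$. The graph is \emph{$\lambda$-doubling} if, for all real $s>0$, every ball of radius $2s$ is covered by $\lambda$ balls of radius $s$. In that case $\vol(s)\le(s+1)^d$ for some $d=d(\lambda)$. A \emph{$\gamma$-expander} is a regular graph on which the lazy random walk has spectral gap at least $\gamma$.

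\subsection{Latent variable models}
A \emph{latent representation of radius $r$} consists of independent random elements $(U_w)_{w\in V}$, with arbitrary state spaces, and measurable functions $F_v$ such that
\[
\big(F_v(U_{N_r(v)})\big)_{v\in V}
\]
has the law of $X$. The least such $r$ is $r(K)$. If $G$ is connected, then $r(K)$ is at most its diameter.

This definition covers every directed acyclic graph with hidden nodes in which the observed descendants of each node lie in a ball of radius $r$. To see this, write the model as structural equations with independent noise variables, and store each noise variable at the center of its ball.

\subsection{Routings and decompositions}
A \emph{routing} consists of a distribution $\mu$ on $V$ and, for all $x,y$ in its support, a distribution on the paths from $x$ to $y$. Drawing $x$ and $y$ independently from $\mu$, and then a path between them, gives a random path $Q$. The \emph{congestion} of the routing is $\kappa=\max_v\PP(v\in Q)$.

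The next lemma follows from the approximate max-flow min-cut theorem for node capacities of \citet{fei08}; see \citet{gro09} for the deduction.

\begin{lemma}\label{lem:flow}
Every graph with $n\ge2$ nodes and treewidth $\tau\ge1$ has a routing of congestion at most $C_0(\log n)/\tau$, where $C_0$ is an absolute constant.
\end{lemma}

We also need the following result of \citet{lin93}.

\begin{lemma}\label{lem:dec}
Every graph with $n\ge2$ nodes can be partitioned into clusters of diameter $O(\log n)$, and the clusters can be colored with $O(\log n)$ colors so that adjacent clusters have different colors.
\end{lemma}

\section{DPPs and induced cycles}\label{sec:cycles}
A latent representation expresses a moment along a cycle as the trace of a product of operators. For a DPP, suitable moments equal $-2$ times the product of the kernel entries on the cycle. In this section we show that these two descriptions are incompatible when there are too many ways to form cycles. We begin with a result in linear algebra.

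Call an operator between real Hilbert spaces \emph{small} if its Hilbert--Schmidt norm is at most $1$. A product of two or more small operators has trace norm $\|\cdot\|_1$ at most $1$. By the inequality of arithmetic and geometric means, the $s$ largest singular values of a small operator have product at most $s^{-s/2}$. Hence, if $T$ is a product of $m$ small operators, its exterior powers satisfy
\begin{equation}\label{eq:wedge}
\|\wedge^sT\|\le s^{-sm/2}.
\end{equation}
In particular, the $s$th singular value of $T$ is at most $s^{-m/2}$.

The proof below uses a quantitative form of the vanishing of antisymmetrizers in finite dimension \citep{pro76,dra12}. It also uses bases of maximal volume, as in \citet{awe08}.

\begin{lemma}\label{lem:trace}
Let $m\ge32$ be even and let $0<\theta\le1$. For distinct $i,j\in\{1,\dots,k\}$, let $T_i$ be a product of $m$ small operators, let $A_{ij}$ be a small operator such that $T_iA_{ij}T_j$ is defined, and let $w_{ij}$ be a real number with $|w_{ij}|\ge\theta^m$. Suppose that
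\begin{equation}\label{eq:trace}
\tr\big(T_{i_1}A_{i_1i_2}T_{i_2}\cdots T_{i_s}A_{i_si_1}\big)=-2\,w_{i_1i_2}\cdots w_{i_si_1}
\end{equation}
for every sequence of $s\ge2$ distinct indices. Then $k<(2/\theta)^{80}$.
\end{lemma}

\begin{proof}
Suppose that $k\ge(2/\theta)^{80}$. Put $h=m/2$ and $J=\lceil257\,\theta^{-16}\rceil$, so that $k\ge3J^5$. In this proof, $i,j$ denote indices at most $J$, and $a,b$ denote indices larger than $J$.

Write $T_j=T_j'T_j''$, where each factor is a product of $h$ small operators, and let $H_j$ be the space between the two factors. Define $J\times J$ arrays of operators and of numbers by
\[
Z^a_{ij}=T_i''A_{ia}T_aA_{aj}T_j',\qquad \nu^a_{ij}=w_{ia}w_{aj}.
\]
For arrays $Y^1,\dots,Y^J$ of trace class operators $Y^l_{ij}:H_j\to H_i$, and arrays $y^1,\dots,y^J$ of numbers, set
\begin{align*}
\Phi(Y^1,\dots,Y^J)&=\sum_{\pi}\sgn(\pi)\prod_{(i_1\cdots i_s)}\tr\big(Y^{i_1}_{i_1i_2}\cdots Y^{i_s}_{i_si_1}\big),\\
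\Psi(y^1,\dots,y^J)&=\sum_{\pi}\sgn(\pi)(-2)^{c(\pi)}\prod_iy^i_{i\pi(i)}.
\end{align*}
Here $\pi$ ranges over the permutations of $\{1,\dots,J\}$, the first product is over the cycles of $\pi$, and $c(\pi)$ is their number. Both forms are multilinear. By \eqref{eq:trace},
\begin{equation}\label{eq:distinct}
\Phi(Z^{b_1},\dots,Z^{b_J})=\Psi(\nu^{b_1},\dots,\nu^{b_J})\quad\text{for distinct }b_1,\dots,b_J.
\end{equation}

We next express one index approximately in terms of $J$ disjoint sets of other indices. Truncate the singular value decompositions of all $T_j'$ and $T_j''$ at rank $J$, and let $\tilde Z^a$ be the resulting array. By \eqref{eq:wedge},
\[
\|Z^a_{ij}-\tilde Z^a_{ij}\|_1\le2J^{-h/2}.
\]
The vectors $x^a=(\tilde Z^a,\nu^a)$ lie in a space of dimension at most $J^2(J^2+1)\le2J^4$. Choose among them a basis of their span with maximal volume, and let $\mathcal B_1$ be its index set. Remove these indices and repeat, obtaining disjoint sets $\mathcal B_1,\dots,\mathcal B_J$. Since $k-J>2J^5$, some index $a$ remains. By Cramer's rule, for each $i$,
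\[
x^a=\sum_{b\in\mathcal B_i}c_bx^b\quad\text{with }|c_b|\le1 .
\]
It follows that $\sum_{b\in\mathcal B_i}c_b\nu^b=\nu^a$ and $\sum_{b\in\mathcal B_i}c_bZ^b=Z^a+E^i$, where every entry of $E^i$ has trace norm at most $\eta=5J^{4-h/2}$. The sets $\mathcal B_i$ are disjoint, so \eqref{eq:distinct} and multilinearity give
\begin{equation}\label{eq:clone}
\Phi(Z^a+E^1,\dots,Z^a+E^J)=\Psi(\nu^a,\dots,\nu^a)=(-1)^J(J+1)!\prod_iw_{ia}w_{ai}.
\end{equation}
The last step uses $\sum_\pi2^{c(\pi)}=(J+1)!$. The right side has modulus at least $J!\,\theta^{4hJ}$.

Now expand the left side. Consider the term with $Y^i=Z^a$ for $i\in I$ and $Y^i=E^i$ otherwise, and let $s=|I|$. For each $\pi$, the product of traces in $\Phi$ is the trace of the operator
\[
\textstyle\bigotimes_jf_j\longmapsto\bigotimes_iY^i_{i\pi(i)}f_{\pi(i)}
\]
on $\bigotimes_jH_j$. Group the permutations according to their restriction to the complement of $I$. There are $J!/s!$ groups. Within a group, the signed sum of the tensor factors indexed by $I$ is
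\[
\pm s!\,\Big(\bigotimes_{i\in I}T_i''A_{ia}\Big)\,T_a^{\otimes s}P_\wedge\,\Big(\bigotimes_{j\in\pi(I)}A_{aj}T_j'\Big),
\]
where $P_\wedge$ is the projection onto the antisymmetric tensors. By \eqref{eq:wedge}, this operator has trace norm at most $s!\,s^{-sh}$. The term therefore has modulus at most $J!\,s^{-sh}\eta^{J-s}$, with the convention $0^0=1$.

Since $(J/s)^s\le\binom Js\le2^J$, we have $s^{-sh}\le2^{Jh}J^{-sh}$. Summing over $I$ and comparing with \eqref{eq:clone}, we obtain
\[
\theta^{4h}\le2^h(J^{-h}+\eta)\le4^hJ^{-h/4},
\]
where the second inequality uses $h\ge16$. Hence $J\le256\,\theta^{-16}$, a contradiction.
\end{proof}

We now identify the moments that produce the right side of \eqref{eq:trace}. Put $\tilde X_v=K_{vv}-X_v$. For three consecutive nodes $u,v,w$ of a path, put
\[
\varphi_{uvw}=\tilde X_u\tilde X_v\tilde X_w+K_{uv}^2\tilde X_w+K_{vw}^2\tilde X_u .
\]
Then $|\tilde X_v|\le1$ and $|\varphi_{uvw}|\le2$.

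\begin{lemma}\label{lem:cycle}
Let $\mathcal C$ be an induced cycle of $G$ with at least four nodes. In the product $\prod_{v\in\mathcal C}\tilde X_v$, replace one or more disjoint triples of consecutive factors by the corresponding $\varphi_{uvw}$. The result has expectation $-2\prod_eK_e$, where $e$ ranges over the edges of $\mathcal C$.
\end{lemma}

\begin{proof}
For $A\subseteq\mathcal C$, let $p(A)$ be the sum of $\prod_{e\in M}(-K_e^2)$ over the perfect matchings $M$ of $A$. A permutation of $A$ that moves every node along an edge is either a perfect matching or one of the two rotations of $\mathcal C$. Hence \eqref{eq:mom} gives
\[
\E\prod_{x\in A}\tilde X_x=p(A)-2\cdot\mathbf 1\{A=\mathcal C\}\prod_eK_e .
\]
Fix one of the triples, and let $A$ be disjoint from it. The node $v$ can be matched only to $u$ or to $w$, so
\[
p(A\cup\{u,v,w\})+K_{uv}^2\,p(A\cup\{w\})+K_{vw}^2\,p(A\cup\{u\})=0 .
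\]
Thus $\E[\varphi_{uvw}\prod_{x\in A}\tilde X_x]$ equals $-2\prod_eK_e$ if $A\cup\{u,v,w\}=\mathcal C$, and vanishes otherwise. Expanding the other triples into monomials completes the proof.
\end{proof}

The two lemmas are connected by the following structure. A \emph{$(k,R,\Lambda)$-switchboard} in $G$ consists of paths $W_1,\dots,W_k$, called \emph{wires}, and paths $P_{ij}$ for $i\ne j$, called \emph{links}. The nodes of each wire are partitioned into $m$ ordered \emph{layers}, where $m\ge32$ is even and is the same for all wires. Layers need not be subpaths. We refer to layers and links together as \emph{blocks}, and we require:
\begin{enumerate}
\item for every sequence of $s\ge2$ distinct indices, the paths $W_{i_1},P_{i_1i_2},\dots,W_{i_s},P_{i_si_1}$ are disjoint and form, in this order, an induced cycle;
\item in the resulting cyclic sequence of blocks, non-consecutive blocks are more than $R$ apart;
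\item $|W_i|+|P_{ij}|+1\le\Lambda m$ for all $i\ne j$.
\end{enumerate}

\begin{prop}\label{prop:switch}
Let $K$ have edge strength at least $t$, and let $X$ have a latent representation of radius $r$. Then every $(k,2r+2,\Lambda)$-switchboard in $G$ has $k<(2t^{-\Lambda})^{80}$.
\end{prop}

\begin{proof}
Assign the factor $\tilde X_v$ to each node $v$, with one exception on each wire: for one triple $u,v,w$ of consecutive nodes, assign $\varphi_{uvw}/2$ to $v$ and $1$ to $u$ and $w$. For a block $B$, let $f_B$ be the product of the factors of its nodes. Then $|f_B|\le1$, and $f_B$ is a function of the latent variables indexed by $\hat B=N_{r+1}(B)$.

For a wire with layers $B_1,\dots,B_m$, define its \emph{ports} by
\[
O_0=\hat B_1\setminus\hat B_2,\qquad O_l=\hat B_l\cap\hat B_{l+1}\quad(0<l<m),\qquad O_m=\hat B_m\setminus\hat B_{m-1}.
\]
The two ports of $B_l$ are $O_{l-1}$ and $O_l$. The two ports of $P_{ij}$ are the last port of $W_i$ and the first port of $W_j$. For a block $B$ with ports $O$ and $O'$, the function $\E[f_B\mid U_O,U_{O'}]$ is the kernel of a small operator from $L^2(U_{O'})$ to $L^2(U_O)$. Let $T_i$ be the product of these operators over the layers of $W_i$, and let $A_{ij}$ be the operator of $P_{ij}$.

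Fix one of the cycles in condition 1. By condition 2, the sets $\hat B$ of non-consecutive blocks are disjoint. So the ports are disjoint, each $\hat B$ meets only its own two ports, and a latent variable outside the ports affects at most one block. Conditioning on the variables in the ports shows that $\E\prod_Bf_B$ is the cyclic integral of the kernels. This is the left side of \eqref{eq:trace}.

By Lemma~\ref{lem:cycle}, $\E\prod_Bf_B$ is also the right side of \eqref{eq:trace}, where $w_{ij}$ is half the product of the entries $K_e$ from the first node of $W_i$ to the first node of $W_j$. Condition 3 gives $|w_{ij}|\ge t^{\Lambda m}$. Apply Lemma~\ref{lem:trace} with $\theta=t^\Lambda$.
\end{proof}

It remains to find switchboards. We embed a fixed pattern by sampling paths from a routing, an idea used for minors by \citet{bis10} and for induced minors by \citet{kor24}. Two further properties are needed here. The wires must have comparable lengths and must not be much shorter than the links. Also, a wire must not return close to itself too often, because the latent variables could then bypass most of it.

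\begin{theorem}\label{thm:routing}
Let $K$ have edge strength at least $t$, let $X$ have a latent representation of radius $r$, and put $R=2r+2$. Consider a routing in $G$ of congestion $\kappa$. Suppose that its paths lie in a set of $n$ nodes and have at most $L$ nodes each, where $L\ge R$. Then, for every integer $S\ge1$,
\begin{equation}\label{eq:main}
n\kappa^2\,\vol(12SR)\,(\log_22L)^6\ \ge\ \exp\big\{-CR\,(L/R)^{1/S}\big\},
\end{equation}
where $C$ depends only on $t$.
\end{theorem}

\begin{proof}
Put
\begin{gather*}
\beta=(L/R)^{1/S},\qquad F=3SR,\qquad \Lambda=32R\beta,\\
k=\lceil(2t^{-\Lambda})^{80}\rceil,\qquad k'=k\lfloor\log_22L\rfloor,\qquad q=n\kappa^2\vol(4F).
\end{gather*}
It suffices to prove that $q>1/(400k'^6)$. We suppose otherwise and construct a $(k,R,\Lambda)$-switchboard, contradicting Proposition~\ref{prop:switch}.

\emph{Random paths.} Take $k'$ disjoint lists, each of $M=8k'^2+2$ symbols. Write $a\to b$ if $b$ follows $a$ in a list, or if $a$ ends one list and $b$ begins another. Give each symbol $a$ two terminals $x_a$ and $y_a$, all independent with law $\mu$. Given the terminals, draw independently from the routing a path $Q_a$ from $x_a$ to $y_a$ for each $a$, and a path $Q_{ab}$ from $y_a$ to $x_b$ for each $a\to b$.

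There are at most $20k'^3$ paths. Two paths that involve no common terminal variable are independent copies of $Q$. By a union bound over pairs of nodes, they come within distance $4F$ with probability at most $q$. Let $\mathcal E$ be the event that no such pair does so. Then $\PP(\mathcal E)\ge\frac12$.

\emph{Induced cycles.} Assume that $\mathcal E$ holds. A cyclic sequence of two or more distinct lists gives a cyclic sequence $\dots,Q_a,Q_{ab},Q_b,\dots$ in which non-consecutive paths are more than $4F$ apart. We turn it into an induced cycle, breaking all ties by a fixed rule.

The \emph{base} of $Q_a$ is $Q_a$ itself. The base of $Q_{ab}$ is a minimal subpath from $N_F(Q_a)$ to $N_F(Q_b)$. This subpath is at distance exactly $F$ from both $Q_a$ and $Q_b$. Join its ends to $Q_a$ and $Q_b$ by shortest paths, which we call \emph{gates}. A gate has $F+1$ nodes and lies within distance $F$ of both paths that it joins. Distinct gates of the cycle are therefore more than $2F$ apart.

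Each base meets two gates $g$ and $g'$. For $0\le s\le S$, let $d_s$ be the least number of nodes on a path from $N_1(g)$ to $N_1(g')$ that stays within distance $sR$ of the base. Then
\[
L\ge d_0\ge d_1\ge\dots\ge d_S\ge F+1\ge R,
\]
so there is a least $s<S$ such that
\begin{equation}\label{eq:level}
d_s\le\beta\,d_{s+1}.
\end{equation}
An optimal path for this $s$ is called the \emph{piece} of the base. By minimality, a piece is an induced path and avoids $g$ and $g'$. Only its first node has a neighbor in $g$, and only its last node has a neighbor in $g'$.

In the cyclic sequence of pieces and gates, non-consecutive members are more than $R$ apart. Indeed, the pieces of consecutive bases are at distance at least $F-2(S-1)R>R$. In every other case, the two members lie within distance $F$ of non-consecutive paths.

In each gate, keep a minimal subpath from a neighbor of the preceding piece to a neighbor of the following piece. Together with the pieces, these subpaths form an induced cycle.

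If list $i$ is $a_1,\dots,a_M$, let $W_i$ be the part of the cycle that starts with the piece of $Q_{a_1a_2}$ and ends with the piece of $Q_{a_{M-1}a_M}$. It contains $p=2M-3$ pieces and is the same in every cycle that uses list $i$. If list $j$ comes next, let $P_{ij}$ be the part strictly between $W_i$ and $W_j$. It consists of three pieces and parts of four gates, and it is the same in every cycle in which $j$ follows $i$.

\emph{Lengths.} For $a\to b\to c\to d$, let $Y(a,b,c,d)$ be the total number of nodes in the pieces of $Q_b$, $Q_{bc}$ and $Q_c$. Set it to $0$ if two non-consecutive paths among $Q_a,Q_{ab},\dots,Q_d$ are within distance $4F$. It is then a fixed function of these seven paths, defined whether or not $\mathcal E$ holds.

Split the first $M-2$ symbols of list $i$ into $2k'^2$ consecutive quadruples. The last two symbols of list $i$ and the first two of list $j$ form one more quadruple. The corresponding values of $Y$ are independent and identically distributed. The last one strictly exceeds all the others with probability at most $1/(2k'^2+1)$.

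Let $\ell_i$ be the total number of nodes in the pieces of $W_i$. By a union bound over $(i,j)$, there is an outcome in $\mathcal E$ for which the pieces of $P_{ij}$ have at most $\ell_i$ nodes in total, for all $i\ne j$. Fix this outcome. No gate has more nodes than a piece, so $|W_i|+|P_{ij}|\le4\ell_i$. Since $p\le\ell_i\le pL$, the pigeonhole principle gives an integer $\ell\ge p$ and $k$ lists with $\ell\le\ell_i<2\ell$. We keep only these lists. Then
\begin{equation}\label{eq:len}
|W_i|+|P_{ij}|+1\le8\ell .
\end{equation}

\emph{Layers.} A \emph{chain} is a sequence of nodes of $W_i$ in which successive nodes are within distance $R$. Consider a chain that starts within distance $R$ of the gate before $W_i$ and ends within distance $R$ of the gate after it. It cannot skip a piece or a gate. For each piece, it therefore contains a run of $z\ge1$ nodes of that piece, of which the first is within $R$ of $g$ and the last is within $R$ of $g'$. Filling in the steps by shortest paths gives a walk from $g$ to $g'$ with at most $(z+1)R$ edges. This walk stays within $(s+1)R$ of the base. Hence $d_{s+1}\le2zR$, and \eqref{eq:level} gives $z\ge d_s/(2R\beta)$. Summing over the pieces, the chain has at least $\ell/(2R\beta)$ nodes.

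Let $m$ be the largest even integer not exceeding $\ell/(2R\beta)$. Since $\ell\ge k\ge64R\beta$, we have $m\ge32$ and $m\ge\ell/(4R\beta)$. So \eqref{eq:len} gives condition 3.

For $v\in W_i$, let $h(v)$ be the least number of nodes in a chain that starts within $R$ of the gate before $W_i$ and ends at $v$. Place $v$ in layer $\min\{h(v),m\}$. Non-consecutive layers are more than $R$ apart. An incoming link comes within $R$ only of layer $1$, and an outgoing link only of layer $m$. Distinct wires, and distinct links of a cycle, are more than $R$ apart, as are a wire and a link that is not next to it. This proves condition 2 and completes the construction.
\end{proof}

\section{DPPs and Latent Variable Models}
We first derive lower bounds on the confounding radius from Theorem~\ref{thm:routing}. We then construct latent representations, first on planar graphs and then in general.

\subsection{DPPs and Graphs of Large Treewidth}

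\begin{theorem}\label{thm:lower}
Fix $\Delta\ge3$ and $t,\varepsilon,d,\gamma>0$. There is $c>0$ such that the following holds for all large $n$. Let $K$ be a kernel on $n$ nodes with edge strength at least $t$, whose graph $G$ has maximum degree at most $\Delta$.
\begin{enumerate}
\item If $G$ has treewidth at least $n^{1/2+\varepsilon}$, then $r(K)\ge c\log\log n$.
\item If, in addition, $\vol(s)\le(s+1)^d$ for all $s$, then $r(K)\ge c\log n$.
\item If $G$ is a $\gamma$-expander, then $r(K)\ge c\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove the bounds for $R=2r(K)+2$. In the first two parts we use the routing of Lemma~\ref{lem:flow}, for which $n\kappa^2\le C_0^2n^{-2\varepsilon}\log^2n$, and we take $L=n$.

For part 1, we may assume that $24R\log\Delta\le\varepsilon\log n$. Take $S=\lfloor\varepsilon\log n/(12R\log\Delta)\rfloor$. Then $\vol(12SR)\le\Delta n^\varepsilon$ and $(L/R)^{1/S}\le\Delta^{24R/\varepsilon}$. For large $n$, the left side of \eqref{eq:main} is at most $n^{-\varepsilon/2}$. Hence $CR\,\Delta^{24R/\varepsilon}\ge(\varepsilon/2)\log n$, which gives the claim.

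For part 2, we may assume that $R\le\log n$. Take $S=\lceil\log n\rceil$. Then $(L/R)^{1/S}\le e$, and $\vol(12SR)$ is bounded by a power of $\log n$. For large $n$, \eqref{eq:main} gives $CeR\ge\varepsilon\log n$.

For part 3, we may again assume that $R\le\log n$. Let $T=\lceil\gamma^{-1}\log2n\rceil$. All $T$-step transition probabilities of the lazy walk are at least $1/(2n)$. Take $\mu$ uniform. To route from $x$ to $y$, run the walk from $x$ conditioned to be at $y$ at time $T$, and erase its loops. Before the erasure, the trajectory has density at most $2$ with respect to the stationary walk. So $\kappa\le2(T+1)/n$. With $L=T+1$ and $S=2$, \eqref{eq:main} gives
\[
4L^2\,\Delta^{24R+1}(\log_22L)^6\exp\big\{C\sqrt{RL}\big\}\ge n .
\]
Since $L=O(\log n)$, this forces $R\ge c\log n$.
\end{proof}

Section~\ref{sec:cycles} did not use the finiteness of $V$, but only that of the routing. The proof of part 1, applied to a routing of a finite subgraph, therefore gives the following.

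\begin{coro}\label{cor:inf}
Let $X$ be a DPP on a countable set whose graph has bounded degree and whose kernel has positive edge strength. If $X$ has a latent representation of finite radius, then the subgraphs of $G$ with $n$ nodes have treewidth at most $n^{1/2+o(1)}$.
\end{coro}

For instance, by the separation profiles computed in \citet{ben12}, such a DPP is never a block factor when $G$ is a Cayley graph of a product of two non-abelian free groups, or of a cocompact lattice in real hyperbolic space of dimension at least four.

\subsection{DPPs and Planar Graphs}
To construct representations, we must produce the factor $-1$ of each cycle from local weights. A \emph{sign rule} for a graph $\Gamma$ on $V$ is a finite family of complex functions $\vartheta_z(u,v,w)$, defined on the two-edge paths of $\Gamma$, such that $\vartheta_z(w,v,u)=\overline{\vartheta_z(u,v,w)}$ and
\[
\sum_z\prod_{v\in\mathcal C}\vartheta_z(v^-,v,v^+)=-1
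\]
for every oriented cycle $\mathcal C$ with at least three nodes. Here $v^-$ and $v^+$ are the predecessor and the successor of $v$. The \emph{cost} of the rule is the least $\alpha\ge1$ such that $\sum_z|\vartheta_z|\le\alpha$ everywhere.

Attach to each edge $e$ of $\Gamma$ a fair sign $\tau_e$ and, for each $z$, a uniform point $\omega_{e,z}$ of the unit circle, all independent. Fix signs $\chi_{uv}=-\chi_{vu}$. Given real numbers $b_{vu}$, indexed by the ordered pairs of neighbors in $\Gamma$, define
\begin{equation}\label{eq:xi}
\xi_v=\sum_u\chi_{vu}b_{vu}^2\tau_{vu}-\sum_z\sum_{u\ne w}b_{vu}b_{vw}\,\vartheta_z(u,v,w)\,\overline{\omega_{vu,z}}\,\omega_{vw,z},
\end{equation}
where $u$ and $w$ range over the neighbors of $v$.

\begin{lemma}\label{lem:xi}
The variable $\xi_v$ is real, and $|\xi_v|\le\alpha(\sum_u|b_{vu}|)^2$. Let $M$ be a matrix with arbitrary diagonal, with $M_{uv}=b_{uv}b_{vu}$ on the edges of $\Gamma$, and with zeros elsewhere. Then
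\[
\E\prod_{v\in A}(M_{vv}+\xi_v)=\det(M_A),\qquad A\subseteq V.
\]
\end{lemma}

\begin{proof}
Exchanging $u$ and $w$ conjugates a term of the second sum, so $\xi_v$ is real. The bound is immediate. By expansion in the diagonal entries, it suffices to prove the identity when they are zero.

Expand $\prod_{v\in A}\xi_v$. Each node chooses either a partner, or a label $z$ together with a predecessor and a successor. A term has non-zero expectation only if the choices at the two ends of every chosen edge agree. The surviving terms thus correspond to the permutations of $A$ that move every node along an edge, with one label on each cycle of length at least three. A transposition contributes $-M_{uv}^2$. After summing over its label, a longer cycle $\mathcal C$ contributes $(-1)^{|\mathcal C|-1}\prod_{v\in\mathcal C}M_{vv^+}$. This is the Leibniz expansion of $\det(M_A)$.
\end{proof}

On planar graphs, the phases of \citet{kac52} give a sign rule of cost one.

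\begin{prop}\label{prop:planar}
Suppose that $G$ is planar and that, for every $v$,
\[
\Big(\sum_{u\ne v}|K_{uv}|^{1/2}\Big)^2\le\min\{K_{vv},1-K_{vv}\}.
\]
Then $X$ is generated by one latent variable per edge and independent noise at the nodes. In particular, $r(K)\le1$.
\end{prop}

\begin{proof}
Draw $G$ with straight edges and no crossings. Let $\psi(u,v,w)\in(-\pi,\pi)$ be the turning angle at $v$. A simple polygon has total turning angle $\pm2\pi$, so the single function $\vartheta=e^{i\psi/2}$ is a sign rule. Choose $|b_{uv}|=|b_{vu}|$ with $b_{uv}b_{vu}=K_{uv}$. Given the edge variables, let the $X_v$ be independent with means $K_{vv}+\xi_v\in[0,1]$. Lemma~\ref{lem:xi} gives $\E\prod_{v\in A}X_v=\det(K_A)$.
\end{proof}

The square grid on $n$ nodes has treewidth $\sqrt n$, and the proposition applies to it with $K_{vv}=\frac12$ and $K_{uv}=\frac1{32}$ on the edges. Hence the exponent $1/2$ in Theorem~\ref{thm:lower} cannot be lowered.

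\subsection{DPPs and General Graphs}
Every graph on $\{1,\dots,n\}$ has a sign rule of cost at most $2n$. For $1\le z\le n$, take
\begin{equation}\label{eq:rule}
\vartheta_z(u,v,w)=\begin{cases}1&\text{if }v<z,\\-(n-z+1)&\text{if }v=z,\\0&\text{if }v>z.\end{cases}
\end{equation}
A cycle with largest node $x$ then receives the total weight $(n-x)-(n-x+1)=-1$.

Because of its cost, this rule handles only polynomially small entries. We reduce to that case by truncating the sequential sampler of a DPP, which is a form of Gaussian elimination \citep{pou20}. Lemma~\ref{lem:xi} then cancels the truncation error exactly. Lemma~\ref{lem:dec} is used to localize the sequential procedure, as in \citet{gha17}.

\begin{theorem}\label{thm:upper}
Let $n\ge2$ and $\delta I\preceq K\preceq(1-\delta)I$, where $0<\delta<\frac12$. Then $r(K)=O(\log^3n)$, with a constant depending only on $\delta$. If $G$ is $\lambda$-doubling, then $r(K)=O(\log n)$, with a constant depending only on $\delta$ and $\lambda$.
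\end{theorem}

\begin{proof}
Put $\sigma=2X-1$ and $C=2K-I$, so that $\|C\|\le\rho=1-2\delta$. For $s\in\{-1,1\}^V$, let $D=\diag(s)$ and $H=D+C$. By \eqref{eq:mom},
\begin{equation}\label{eq:law}
\PP(\sigma=s)=2^{-n}\Big(\prod_vs_v\Big)\det H .
\end{equation}
Choose a positive integer $T=O(\log n)$ such that $\eta=\rho^{T+1}/(1-\rho)$ satisfies
\begin{equation}\label{eq:eta}
\sqrt{2\eta}+\eta+2n^3\eta\le2\delta .
\end{equation}
Let $L=3T+1$, and let $\Gamma$ join all pairs of distinct nodes within distance $L$. Fix a total order $\prec$ on $V$, to be chosen at the end.

\emph{Truncated elimination.} For $v\in V$, let $B=\{u:u\prec v\}$. Let $y_v$ be the vector that equals $1$ at $v$, vanishes after $v$, and satisfies
\[
(y_v)_B=-D_B\sum_{j<T}(-C_BD_B)^jC_{B,v}.
\]
It is supported in $N_T(v)$, it has norm at most $1/(1-\rho)$, and it depends only on the signs $s_u$ with $u\in B\cap N_T(v)$. Since $H_B=(I+C_BD_B)D_B$, the sum telescopes:
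\[
e_v:=(Hy_v)_B=(-C_BD_B)^TC_{B,v},\qquad\|e_v\|\le\rho^{T+1}.
\]
Here the exponent $T$ denotes a power. Define $M_{uv}=\langle y_u,Hy_v\rangle$. The matrix with columns $y_v$ is unitriangular, so $\det M=\det H$.

For $u\prec v$, we have $M_{uv}=\langle(y_u)_B,e_v\rangle$. Thus $|M_{uv}|\le\eta$, and $M_{uv}=0$ if $u$ and $v$ are more than $2T+1$ apart. On the diagonal,
\[
M_{vv}=s_v+m_v,\qquad m_v=(Cy_v)_v+\langle(y_v)_B,e_v\rangle .
\]
Both $m_v$ and the entries $M_{uv}$ with $u\prec v$ depend only on the signs in $B\cap N_L(v)$.

To bound $m_v$, write $y=(y_v)_B$ and note that $(Cy_v)_B=e_v-D_By$. Hence
\[
(Cy_v)_v^2+\|e_v-D_By\|^2\le\rho^2(1+\|y\|^2).
\]
It follows that $(Cy_v)_v^2\le\rho^2+2\|e_v\|\,\|y\|\le\rho^2+2\eta$. Therefore $|m_v|\le\rho+\sqrt{2\eta}+\eta$.

\emph{Exact correction.} On an edge of $\Gamma$ with $u\prec v$, put $b_{uv}=\sqrt\eta$ and $b_{vu}=M_{uv}/\sqrt\eta$. Define $\xi_v$ by \eqref{eq:xi}, with the sign rule \eqref{eq:rule}. Then $|\xi_v|\le2n^3\eta$, so $|m_v+\xi_v|\le1$ by \eqref{eq:eta}. Moreover, $\xi_v$ involves only the coefficients $b_{vu}$ whose first index is $v$. It thus depends on $s$ only through earlier nodes of $N_L(v)$.

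We can therefore first draw the edge variables, and then generate signs $\sigma'_v$ in the order $\prec$, giving $\sigma'_v$ the conditional mean $m_v+\xi_v$ evaluated at the earlier signs. For each fixed $s$,
\[
\PP(\sigma'=s\mid\tau,\omega)=\prod_v\frac{1+s_v(m_v+\xi_v)}2=2^{-n}\Big(\prod_vs_v\Big)\prod_v(M_{vv}+\xi_v).
\]
With $s$ fixed, the coefficients $b_{vu}$ are constants. By Lemma~\ref{lem:xi}, the last product has expectation $\det M=\det H$. By \eqref{eq:law}, $\sigma'$ has the law of $\sigma$.

\emph{The radius.} Suppose that $V$ is partitioned into clusters of diameter at most $F$ in $G$, colored with $q$ colors so that distinct clusters of one color are more than $L$ apart. Order the nodes by color, and arbitrarily within a color.

The sign $\sigma'_v$ is a function of private noise, of the variables on the edges of $\Gamma$ at $v$, and of the earlier signs in $N_L(v)$. A decreasing sequence of nodes with steps of length at most $L$ visits at most one cluster of each color. Storing each edge variable at an endpoint, we obtain a latent representation of radius at most $q(F+L)+L$.

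Lemma~\ref{lem:dec}, applied to $\Gamma$, gives $q=O(\log n)$ and $F=O(L\log n)$. This proves the first bound.

If $G$ is $\lambda$-doubling, take a maximal set of centers that are pairwise more than $L$ apart, and assign each node to a nearest center. Then $F\le2L$. Clusters within distance $L$ of each other have centers within distance $3L$, and a ball of radius $3L$ contains at most $\lambda^3$ centers. Greedy coloring gives $q\le\lambda^3$, which proves the second bound.
\end{proof}

Combining the two directions, we obtain the order of the confounding radius.

\begin{coro}\label{cor:sharp}
Fix $\Delta,t,\delta,\lambda,\varepsilon,\gamma>0$. Let $K$ have edge strength at least $t$ and spectrum in $[\delta,1-\delta]$, and let $G$ have maximum degree at most $\Delta$. Suppose that $G$ is either a $\gamma$-expander or a $\lambda$-doubling graph of treewidth at least $n^{1/2+\varepsilon}$. Then $r(K)=\Theta(\log n)$ as $n\to\infty$.
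\end{coro}

\begin{proof}
The lower bounds are parts 2 and 3 of Theorem~\ref{thm:lower}. For doubling graphs, the upper bound is Theorem~\ref{thm:upper}. For expanders, it holds because the diameter is $O(\log n)$.
\end{proof}

The $d$-dimensional cubic grid is doubling and has treewidth of order $n^{1-1/d}$, so the corollary covers it for every $d\ge3$. A uniformly random $\Delta$-regular graph with $\Delta\ge3$ is a $\gamma$-expander with probability tending to one, for some $\gamma=\gamma(\Delta)>0$ \citep{fri08}.

\section{Summary}
A DPP and a Gaussian vector with the same matrix are Markov to the same bidirected graph, but their latent variable structures differ. Weak Gaussian dependence always has local hidden causes. For a DPP of bounded degree and positive edge strength, local hidden causes can exist only if the graph has separators nearly as small as those of a planar graph. When the spectrum stays away from $0$ and $1$, a polylogarithmic radius always suffices, and the logarithmic order is optimal on expanders and on grids of dimension at least three.

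Several questions remain open. For general graphs of treewidth at least $n^{1/2+\varepsilon}$, our bounds leave a gap between $\log\log n$ and $\log^3n$. We do not know whether the first order can occur, or whether $O(\log n)$ always suffices. We have also not characterized the graphs on which the radius is bounded, since Theorem~\ref{thm:lower} gives a necessary condition and Proposition~\ref{prop:planar} a sufficient one. Finally, our lower bounds concern exact equality of distributions and use moments of high order. It would be useful to know the radius needed for a prescribed error in total variation.

\end{document}
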